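# ON THE OPTIMAL STEPSIZES OF A CLASS OF PROJECTION METHODS FOR SKEW-SYMMETRIC MONOTONE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li [Pac. J. Optim., 14 (2018) 723–737] introduced a line search, with a parameter $\sigma\in(0,1)$, for three derivative-free projection methods for monotone equations. They left the choice of its initial stepsize open. We determine the most that any choice can achieve on linear equations with a nonsingular skew-symmetric matrix, in exact arithmetic. Let $\kappa\ge2$ bound the condition number, let $\varepsilon\le1/\kappa$ be the relative accuracy, and allow the stepsizes to depend on the whole problem. With the best stepsizes, the gradient-type method needs $\Theta(\kappa^p\log(1/\varepsilon))$ iterations in the worst case, where $p=\pi/(2\arccos(\sigma/2))\in(1,3/2)$. For each $\kappa$, one explicit equation gives the lower bound for all stepsizes. The two conjugate gradient methods need only $\Theta(\kappa\log(1/\varepsilon))$ iterations, which is the optimal order for Krylov methods. The constants depend only on $\sigma$.

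**Key words:** *monotone equations; projection method; line search; initial stepsize; lower bound*

**Mathematics Subject Classification:** *90C30, 65K05, 65F10*

## 1 Introduction

This paper concerns derivative-free methods for monotone equations that use the hyperplane projection of Solodov and Svaiter [7]. Li and Li [5] studied three such methods. The SG-like method searches along the negative residual, while the MPRP-based and TPRP-based methods use conjugate gradient directions. Zhou and Li [10] gave these methods a new line search and studied their linear convergence. They observed that the initial stepsize strongly affects efficiency, and proposed its choice, possibly self-adaptive, for further study. Linear rates with a fixed initial stepsize are known for many related methods; see [4] and its references. These results do not show how much a better choice could gain, or whether the conjugate gradient directions permit a better rate.

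Acceleration by stepsizes alone goes back to Young [9] and has recently been extended in several directions [1, 6]. The closest work to ours is that of Wu, Zheng, Cai and Luo [8] on the extragradient method for bilinear saddle point problems. When the extrapolation and update stepsizes are equal, they obtain the residual bound $O(k^{-2/3+\epsilon})$ and a lower bound $\Omega(k^{-2/3-\epsilon})$. When the two can be chosen separately, they obtain $O(k^{-1+\epsilon})$. We take three ideas from [8]: power laws for the stepsizes, a power law for the hard spectrum, and the Mellin integral that links them.

A projection method has only one free stepsize. The projection fixes the update, the line search may reject a long step, and the error can never increase. Hence the schedules of [8] cannot be run as they stand. Their lower bound does not apply either, because the two stepsizes are unequal.

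On skew-symmetric linear equations with condition number at most $\kappa$, we prove that the worst-case number of iterations for relative accuracy $\varepsilon\le1/\kappa$ has the following orders.

| Method | Initial stepsizes | Iterations |
|---|---|---|
| SG | best constant | $\kappa^2\log(1/\varepsilon)$ |
| SG | best sequence | $\kappa^{\pi/(2\arccos(\sigma/2))}\log(1/\varepsilon)$ |
| MPRP, TPRP | best sequence | $\kappa\log(1/\varepsilon)$ |

The upper and lower bounds agree up to constants, with no loss in the exponent. For the value $\sigma=1/2$ used in [10], the middle exponent is about $1.192$. Thus the acceptance parameter of the line search determines the exponent for the SG method, and the conjugate gradient directions remove this restriction.

The main new device is to keep a small, rapidly rotating component in the residual and to control its size by short steps. This component then sets the length of the projection step, and so acts as a second stepsize.

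Section 2 describes the methods and the problem class. Section 3 proves the lower bounds, and Section 4 constructs stepsizes that attain them. Section 5 contains some conclusions.

## 2 Algorithm and Admissible Stepsizes

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, with $F(x^*)=0$. Write $F_k:=F(x_k)$ and $y_{k-1}:=F_k-F_{k-1}$. We study the algorithm of [10] with a variable initial stepsize.

**Algorithm 2.1.** Fix $x_0$ and $\sigma,\rho\in(0,1)$. For $k=0,1,\dots$, as long as $F_k\ne0$, do the following.

**Step 1.** Form a direction $d_k$ and choose an initial stepsize $\beta_k>0$.

**Step 2.** Let $\alpha_k$ be the largest of $\beta_k,\rho\beta_k,\rho^2\beta_k,\dots$ for which $z_k:=x_k+\alpha_kd_k$ satisfies
$$-\langle F(z_k),d_k\rangle\ge\sigma\|F(z_k)\|\|F_k\|.\tag{2.1}$$

**Step 3.** Put $x_{k+1}:=x_k-\gamma_kF(z_k)$, where $\gamma_k:=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$.

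The *SG method* uses $d_k=-F_k$. The other two methods use $d_0=-F_0$ and, with $\beta_k^{PRP}:=\langle F_k,y_{k-1}\rangle/\|F_{k-1}\|^2$,
$$\text{(MPRP)}\qquad d_k=-F_k+\beta_k^{PRP}d_{k-1}-\frac{\langle F_k,d_{k-1}\rangle}{\|F_{k-1}\|^2}\,y_{k-1},\tag{2.2}$$
$$\text{(TPRP)}\qquad d_k=-F_k+\beta_k^{PRP}\Big(I-\frac{F_kF_k^T}{\|F_k\|^2}\Big)d_{k-1}.\tag{2.3}$$
In all three cases $\langle d_k,F_k\rangle=-\|F_k\|^2$. By [7, Lemma 2.1],
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|x_{k+1}-x_k\|^2.\tag{2.4}$$

We call $\alpha_k>0$ *admissible* if (2.1) holds. Every rule for $\beta_k$ produces admissible stepsizes, and every admissible sequence arises by taking $\beta_k=\alpha_k$. It therefore suffices to study admissible sequences.

Except in Corollary 4.7, we make the following assumption.

**Assumption 2.2.** $F(x)=A(x-x^*)$, where $A^T=-A$ is nonsingular, $\|A\|\|A^{-1}\|\le\kappa$ and $\kappa\ge2$.

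These equations include the optimality conditions of nondegenerate bilinear saddle point problems. They satisfy the hypotheses of [10], since $F$ is monotone and Lipschitz continuous with a nonsingular Jacobian. (They do not satisfy the strong monotonicity inequality asserted in [10, Lemma 3.7]. We use neither that lemma nor its consequences.)

For each method $\mathcal M$, let $K_{\mathcal M}(\kappa,\varepsilon)$ be the least $K$ with the following property. For every such equation, in any dimension, and every $x_0$, some admissible stepsizes give $\|x_k-x^*\|\le\varepsilon\|x_0-x^*\|$ for some $k\le K$.

We call the singular values of $A$ its *frequencies*. For $J\subset(0,\infty)$, let $v[J]$ be the orthogonal projection of $v$ onto the eigenspaces of $-A^2$ with eigenvalues $\omega^2$, $\omega\in J$. A step from $x$ to $x^+$ has *multiplier* $Q$, a real polynomial, if $x^+-x^*=Q(A)(x-x^*)$. Such a step multiplies the norms of the error and of the residual at frequency $\omega$ by $|Q(i\omega)|$.

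Skew symmetry gives $-\langle F(z_k),d_k\rangle=\|F_k\|^2$. Hence $F(z_k)\ne0$, and
$$\text{(2.1)}\iff\sigma\|F(z_k)\|\le\|F_k\|,\qquad\gamma_k=\alpha_k\frac{\|F_k\|^2}{\|F(z_k)\|^2}.\tag{2.5}$$
Define
$$\Omega(x):=\frac{\|AF(x)\|}{\|F(x)\|},\qquad\psi_c(u):=(1-u^2)^2+c^2u^2.$$
An iteration with $d=-F(x)$ and stepsize $\alpha$ is called a *plain step of size* $t:=\alpha/\sqrt{1+\alpha^2\Omega(x)^2}$. Each size in $(0,1/\Omega(x))$ corresponds to exactly one $\alpha>0$.

**Lemma 2.3.** *A plain step of size $t$ has multiplier $Q(\lambda)=1-ct\lambda+t^2\lambda^2$, where $c=\sqrt{1-t^2\Omega(x)^2}=t/\alpha$. Thus $|Q(i\omega)|^2=\psi_c(t\omega)$. The step is admissible if and only if $c\ge\sigma$, that is, $t\Omega(x)\le\sqrt{1-\sigma^2}$.*

*Proof.* The two terms of $F(z)=F(x)-\alpha AF(x)$ are orthogonal, so $\|F(x)\|=c\|F(z)\|$. By (2.5), $\gamma=c^2\alpha=ct$ and $\gamma\alpha=t^2$. □

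For $c\in[\sigma,1]$, the minimum of $\psi_c$ is $c^2-c^4/4$. Hence
$$\sigma^2/4\le\psi_c(u)\le1-u^2+u^4\le\max\{1,u^4\}.\tag{2.6}$$

**Remark 2.4.** In [10], the SG-like direction is $-\delta_kF_k$ with $\sigma<\delta_{\min}\le\delta_k\le\delta_{\max}$. This gives a plain step with the condition $c\ge\sigma/\delta_k$. When the $\delta_k$ may also be chosen freely, Theorems 3.3 and 4.5 therefore hold with $\sigma$ replaced by $\sigma/\delta_{\max}$.

## 3 Lower Bounds

Any finite set of frequencies, with any prescribed norms of the initial components, can be realized by a block diagonal matrix with blocks $\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. We describe our examples by these data.

We begin with constant initial stepsizes. The choice $\beta_k\equiv\sqrt{1-\sigma^2}/\|A\|$ is always accepted by the SG method, and it gives $\|x_{k+1}-x_k\|\ge\sigma\beta_k\|F_k\|$. By (2.4), $O(\kappa^2\log(1/\varepsilon))$ iterations then suffice. No constant choice has a better order.

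**Proposition 3.1.** *There is $C=C(\sigma,\rho)$ such that, for each $\kappa>C$, there are an equation in $\mathbb R^4$ satisfying Assumption 2.2 and a point $x_0\neq x^*$ with the following property. For every constant $\beta_k\equiv\beta>0$, the SG method satisfies*
$$\|x_k-x^*\|\ge\tfrac12(1-C^2/\kappa^2)^k\|x_0-x^*\|.$$

*Proof.* Take the frequencies $1$ and $1/\kappa$. Let $w_k:=\|F_k[\{1\}]\|/\|F_k[\{1/\kappa\}]\|$ and $w_0=1$. Since $\psi_c(u)\ge(1-u^2)^2$, it suffices to bound the sizes $t_k$ by a constant $C$. This is immediate if $\beta\le2/\sigma$.

Let $\beta>2/\sigma$, put $h:=\rho\sqrt{1-\sigma^2}/2$, and assume $\kappa\ge2/h$. The admissible stepsizes form the interval $(0,\sqrt{1-\sigma^2}/(\sigma\Omega(x_k))]$, so
$$t_k\ge\sigma\alpha_k\ge\min\{2,\,2h/\Omega(x_k)\}.$$
If $t_k\ge2$, then $w_{k+1}\ge w_k$, because $\psi_c$ is convex in $u^2$ and $\psi_c(t_k)\ge\psi_c(0)$. If $t_k<2$, then $h<\Omega(x_k)\le w_k+1/\kappa$, and (2.6) gives $w_{k+1}\ge\sigma w_k/2\ge\sigma h/4$. Thus $w_k\ge\sigma h/4$ for all $k$, and $t_k<1/\Omega(x_k)\le\sqrt{1+w_k^{-2}}$ is bounded. □

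For variable stepsizes we need the following integral, whose role in such problems was found in [8].

**Lemma 3.2.** *Let $0\le c\le1$ and $1\le q<2$. Then $\log\psi_c$ is negative on $(0,\sqrt{2-c^2})$ and positive on $(\sqrt{2-c^2},\infty)$, and*
$$I(c,q):=\int_0^\infty\frac{\log\psi_c(u)}{u^{1+q}}\,du=\frac{2\pi\cos(q\arccos(c/2))}{q\sin(\pi q/2)}.\tag{3.1}$$

*Proof.* The signs follow from $\psi_c(u)-1=u^2(u^2-2+c^2)$. Put $\phi:=\arccos(c/2)$, so that $\psi_c(u)=|1+e^{2i\phi}u^2|^2$. Integration by parts and Euler's beta integral give
$$\int_0^\infty\log(1+zv)\,v^{-1-a}\,dv=\frac{\pi z^a}{a\sin\pi a}\qquad(0<a<1,\ |\arg z|<\pi).$$
For $c>0$, substitute $v=u^2$, $a=q/2$, $z=e^{2i\phi}$ and take real parts. The case $c=0$ follows by monotone convergence. □

From now on, let
$$p:=\frac{\pi}{2\arccos(\sigma/2)}\in(1,3/2).$$
Then $I(\sigma,p)=0$, and $I(c,p)\ge0$ for $c\in[\sigma,1]$.

**Theorem 3.3.** *For every $\kappa\ge2$ there are an equation satisfying Assumption 2.2, of dimension at most $2\kappa^p\log\kappa+4$, and a point $x_0\ne x^*$ such that the SG method with any admissible stepsizes satisfies*
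$$\|x_k-x^*\|\ge\exp\Big(-\frac{8k}{\sigma\kappa^p}\Big)\|x_0-x^*\|\qquad\text{for all }k\ge0.\tag{3.2}$$

*Proof.* Let $X$ be a random variable with density $pu^{-1-p}$ on $[1,\infty)$. For $t>0$ and $c\in[\sigma,1]$,
$$\mathbb E\log\psi_c(tX)=pt^p\int_t^\infty\frac{\log\psi_c(u)}{u^{1+p}}\,du\ge0.\tag{3.3}$$
Indeed, if $t\ge\sqrt{2-c^2}$, the integrand is nonnegative. Otherwise the integral is at least $I(c,p)\ge0$.

Put $h:=\kappa^{-p}$ and
$$Y:=\min\{\kappa,\ \exp(h\lfloor h^{-1}\log X\rfloor)\}.$$
Then $Y$ takes at most $\kappa^p\log\kappa+2$ values, all in $[1,\kappa]$, and
$$\mathbb E|\log X-\log Y|\le h+\mathbb E\max\{0,\log(X/\kappa)\}=h+h/p\le2h.$$
From $\psi_c(u)=|1+e^{2i\phi}u^2|^2$ and (2.6),
$$\Big|\frac{u\psi_c'(u)}{\psi_c(u)}\Big|\le\frac{4u^2}{\sqrt{\psi_c(u)}}=\frac4{\sqrt{\psi_c(1/u)}}\le\frac8\sigma.$$
Together with (3.3), this gives
$$\mathbb E\log\psi_c(tY)\ge-16h/\sigma\qquad(t>0,\ \sigma\le c\le1).\tag{3.4}$$

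Take the values of $Y$ as the frequencies, and choose $x_0$ with $\|(x_0-x^*)[\{\omega\}]\|^2=\mathbb P(Y=\omega)$. Any admissible run consists of plain steps with some numbers $t_j>0$ and $c_j\in[\sigma,1]$. By Lemma 2.3, Jensen's inequality and (3.4),
$$\|x_k-x^*\|^2=\mathbb E\prod_{j<k}\psi_{c_j}(t_jY)\ge\exp\Big(\sum_{j<k}\mathbb E\log\psi_{c_j}(t_jY)\Big)\ge e^{-16kh/\sigma}.$$
Since $\|x_0-x^*\|=1$, this is (3.2). □

The example does not depend on the stepsizes or on $k$. So neither the Q-factor nor the R-factor can be smaller than $1-8/(\sigma\kappa^p)$, even for a rule that is randomized or knows $A$ and $x^*$.

For the other two methods we use the classical Chebyshev bound [2, 3], whose short proof we recall.

**Lemma 3.4.** *For all three methods and $0<\varepsilon<1$, we have $K_{\mathcal M}(\kappa,\varepsilon)\ge\frac12(\kappa-1)\log(1/\varepsilon)$.*

*Proof.* Fix $k\ge1$. Since $d_j\in\operatorname{span}\{F_0,\dots,F_j\}$, each of the first $k$ errors equals $P(A)(x_0-x^*)$ for a real polynomial $P$ with $P(0)=1$ and degree at most $2k$. Moreover, $\operatorname{Re}P(i\omega)=R(\omega^2)$ with $R(0)=1$ and $\deg R\le k$.

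Let $\omega_0^2,\dots,\omega_k^2$ be the extremal points of the Chebyshev polynomial $T_k$ transferred to $[1,\kappa^2]$, and let $\ell_0,\dots,\ell_k$ be their Lagrange polynomials. The numbers $\ell_j(0)$ alternate in sign, so
$$S:=\sum_j|\ell_j(0)|=T_k\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^k\le e^{2k/(\kappa-1)}.$$
Give $x_0-x^*$ the squared norm $|\ell_j(0)|/S$ at frequency $\omega_j$. By the Cauchy–Schwarz inequality, each of these errors has norm at least $\sum_j|\ell_j(0)R(\omega_j^2)|/S\ge1/S$. □

## 4 Stepsizes that Attain the Lower Bounds

We treat the three methods together. Put $b:=p$ for the SG method, and $b:=1$ for the MPRP and TPRP methods, which we call the *CG methods*. All constants in this section depend at most on $\sigma$.

For the CG methods we temporarily allow *null steps*, with $\alpha_k=0$. A null step satisfies (2.1) strictly and gives $y_k=0$, so that $d_{k+1}=-F_{k+1}$. By inserting null steps, the CG methods can take a plain step at any time. We remove the null steps at the end.

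We use a constant $\eta$. It equals $\sqrt{1-\sigma^2}$ for the SG method, and is a smaller positive number, chosen in the next proof, for the CG methods. A point $x\ne x^*$ is *prepared for $t$* if $g:=F(x)$ satisfies
$$t\|Ag\|=\eta\|g\|,\qquad\|A^2g\|\ge\tfrac14\|Ag\|,\qquad\|A^3g\|\le10^4\|Ag\|.\tag{4.1}$$

**Lemma 4.1.** *There are positive constants $\eta,t_0,C_0$ with the following property. Let $t\ge t_0$, let $x$ be prepared for $t$, and let the current direction be $-F(x)$. Then one admissible iteration of the SG method, or two of a CG method, can be chosen so that their combined multiplier $Q$ satisfies*
$$|Q(i\omega)|^2\le\Psi(t,\omega):=\begin{cases}\psi_\sigma(t\omega)&\text{(SG)},\\ \psi_0(t\omega)+C_0t^{-1/4}\big((t\omega)^2+(t\omega)^8\big)&\text{(CG)}\end{cases}\tag{4.2}$$
*for all $\omega>0$, and*
$$|Q(i\omega)|\ge\tfrac12\quad\text{if }t\omega\le\tfrac12\text{ or }\omega\ge1.\tag{4.3}$$
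*For the CG methods, (2.1) holds strictly in both iterations.*

We call these iterations together a *long step of size $t$*.

*Proof.* For the SG method, take $t_0=2$ and the plain step of size $t$. It has $c=\sigma$ by Lemma 2.3.

Consider a CG method. Normalize $\|g\|=1$, and let $\eta\le\frac12\sqrt{1-\sigma^2}$ and $t\ge\eta^{-8}$. Until $\eta$ is fixed, $C$ denotes absolute constants.

*First iteration.* Take the plain step of size $a:=t^{3/4}$, which is strictly admissible. Put $s:=a^2\|Ag\|^2=\eta^2t^{-1/2}$ and $c:=\sqrt{1-s}$. The new residual is $g'=g-caAg+a^2A^2g$, and
$$\langle g',g\rangle=1-s,\qquad R:=\|g'\|^2=1-s-s^2+a^4\|A^2g\|^2.$$
Since $\|A^2g\|^2\le\|Ag\|\|A^3g\|$, condition (4.1) gives
$$4\le\eta^2t/16\le R\le C\eta^2t,\qquad\|Ag'\|\le Ca^2\|Ag\|\le C\sqrt R.\tag{4.4}$$

*Second iteration.* Substitution in (2.2) and (2.3) shows that the next direction is $d'=-\nu g-\nu'g'$, where
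$$(\nu,\nu')=(R,\ s)\quad\text{for MPRP},\qquad(\nu,\nu')=\Big(R-1+s,\ s+\frac{(1-s)^2}R\Big)\quad\text{for TPRP}.$$
We have $1/R\le16s$, because $t\ge\eta^{-8}$. So in both cases $R/2\le\nu\le R$ and $0\le\nu'\le17s$.

Let $0<\alpha\le\bar\alpha:=2t/\sqrt\nu$. By (4.4), $\bar\alpha\le C\sqrt t/\eta$, and hence $\alpha\nu'\le C\eta$. The trial point $z$ therefore satisfies
$$\|F(z)-g'\|=\alpha\|Ad'\|\le2\eta\sqrt\nu+C\eta\sqrt R\le C\eta\|g'\|.$$
Now fix $\eta$ so that the last factor $C\eta$ is at most $(1-\sigma)/2$. By (2.5), every such $\alpha$ is strictly admissible, and $4/9\le\gamma/\alpha\le4$.

The quantity $\gamma\alpha\nu$ is continuous in $\alpha$. It tends to zero with $\alpha$ and exceeds $t^2$ at $\bar\alpha$. Choose $\alpha$ so that $\gamma\alpha\nu=t^2$. Then $\gamma$ lies between two positive constant multiples of $\sqrt t$.

*The multiplier.* The second update is $-\gamma g'+\gamma\alpha A(\nu g+\nu'g')$, so
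$$Q(\lambda)=(1-\gamma\lambda+\gamma\alpha\nu'\lambda^2)(1-ca\lambda+a^2\lambda^2)+t^2\lambda^2.$$
Here $\gamma/t$, $a/t$ and $\gamma\alpha\nu'/t^2=\nu'/\nu$ are all $O(t^{-1/4})$. Thus
$$Q(\lambda)=1+(t\lambda)^2+\sum_{j=1}^4e_j(t\lambda)^j,\qquad e_j=O(t^{-1/4}).$$
It follows that $|Q(i\omega)|^2-\psi_0(t\omega)$ is an even polynomial in $t\omega$ of degree at most $8$, with no constant term and with coefficients $O(t^{-1/4})$. This proves (4.2). For large $t$, it also proves (4.3) when $t\omega\le1/2$. Finally, for $\omega\ge1$ and large $t$,
$$\operatorname{Im}Q(i\omega)=\gamma\omega(a^2\omega^2-1)+ca\omega(\gamma\alpha\nu'\omega^2-1)\ge\omega\big(\gamma(a^2-1)-a\big)\ge1.\qquad\Box$$

We next choose the sizes of the long steps. For a constant $t_*\ge\max\{t_0,8\}$, let
$$G(t):=\Big(\frac{t_*}t\Big)^p\quad\text{(SG)},\qquad G(t):=\frac12\,\frac{t_*}t+\frac12\Big(\frac{t_*}t\Big)^{17/16}\quad\text{(CG)}.$$
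The second term in the CG case will absorb the error term in (4.2). Given an integer $N$, define $t_*=t_N<t_{N-1}<\dots<t_1$ by $NG(t_j)=j$. Then
$$t_*\Big(\frac N{2j}\Big)^{1/b}\le t_j\le t_*\frac Nj,\qquad\sum_{j=1}^N\log t_j\le N(1+\log t_*).\tag{4.5}$$

**Lemma 4.2.** *If $t_*$ is a sufficiently large constant, there are $c_1,C_1>0$ such that, for $1\le j\le N$ and $\eta/(2t_j)\le\omega\le1$,*
$$\sum_{l=j+1}^N\log\Psi(t_l,\omega)\le-c_1j+C_1\log t_j+C_1N\omega^2.\tag{4.6}$$

*Proof.* The function $\Psi(\cdot,\omega)$ is a polynomial in $t^{1/4}$ of degree at most $32$. On $[t_*,t_j]$, its values lie between constant multiples of $t_j^{-1/4}$ and $t_j^8$. Its logarithm therefore has total variation $O(\log t_j)$ there. Each interval $[t_l,t_{l-1}]$ has mass one for the measure $N|G'(t)|\,dt$. So, up to $O(\log t_j)$, the sum in (4.6) equals
$$J:=N\int_{t_*}^{t_j}\log\Psi(t,\omega)\,|G'(t)|\,dt.$$

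For $(c,q)=(\sigma,p)$, $(0,1)$ and $(0,17/16)$, put
$$H_{c,q}(u):=qu^q\int_0^u\frac{\log\psi_c(v)}{v^{1+q}}\,dv.$$
By (3.1), $I(c,q)=0$ in the first two cases, and $I(c,q)<0$ in the third. The signs in Lemma 3.2 then show that all three continuous functions $H_{c,q}$ are negative on $(0,\infty)$. They also satisfy $|H_{c,q}(u)|\le Cu^2$.

When $I(c,q)=0$ and $u\ge2$, we have
$$H_{c,q}(u)=-qu^q\int_u^\infty\frac{\log\psi_c(v)}{v^{1+q}}\,dv\le-\log\psi_c(u).$$
In the third case, $u^{-q}H_{c,q}(u)$ has a negative limit at infinity. Hence there is $c_2>0$, independent of $t_*$, such that for $u\ge\eta/2$,
$$H_{\sigma,p}(u)\le-c_2,\qquad H_{0,1}(u)\le-c_2,\qquad H_{0,17/16}(u)\le-c_2u^{17/16}.\tag{4.7}$$
A change of variables gives
$$\int_{t_*}^{t_j}\log\psi_c(t\omega)\,\frac{qt_*^q}{t^{1+q}}\,dt=\Big(\frac{t_*}{t_j}\Big)^qH_{c,q}(t_j\omega)-H_{c,q}(t_*\omega).\tag{4.8}$$
For the SG method, it follows that $J\le-c_2j+CNt_*^2\omega^2$, as required.

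For the CG methods, write
$$\log\Psi(t,\omega)=\log\psi_0(t\omega)+\log\big(1+C_0\omega^{1/4}E(t\omega)\big),\qquad E(u):=\frac{u^2+u^8}{u^{1/4}(1-u^2)^2}.$$
By (4.7), (4.8) and $Nt_*/t_j\ge j$, the first term contributes to $J$ at most
$$-\tfrac12c_2j-\tfrac12c_2N(t_*\omega)^{17/16}+CNt_*^2\omega^2.$$
Since $|G'(t)|\le2t_*/t^2$ for $t\ge t_*$, the second term contributes at most
$$2Nt_*\omega\int_0^\infty\log\big(1+C_0\omega^{1/4}E(u)\big)\frac{du}{u^2}\le C'Nt_*\omega^{17/16}.$$
Here we used $\log(1+v)\le v$ for $u\le1/2$, and $\log(1+v)\le4v^{1/4}$ for $u>1/2$. The resulting integrands have orders $u^{-1/4}$, $|u-1|^{-1/2}$ and $u^{-17/16}$ near $0$, $1$ and $\infty$, so they are integrable. The constant $C'$ does not depend on $t_*$. Choosing $t_*$ with $c_2t_*^{1/16}\ge2C'$ completes the proof. □

We can now describe the stepsizes. Let $0<\varepsilon\le1/\kappa$ and $\Lambda:=\log(1/\varepsilon)$. Let $\mu$ be the smallest frequency, and let $B$ be a large constant, which will be fixed last. Let $r$ be the largest of $1,2,4,\dots$ for which
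$$\|F_0[\,[r\mu,\infty)\,]\|\ge\exp(-Br^b\Lambda)\|F_0\|.$$
This holds for $r=1$ and fails for $r>\kappa$. Put $D:=Br^b\Lambda$.

The methods are invariant under scaling of $x_0-x^*$, and under scaling of $A$ with the inverse scaling of the stepsizes. So we may assume $\|F_0\|=1$ and $r\mu=1$. Then all frequencies are at least $1/r$, and
$$\|F_0[\,[1,\infty)\,]\|\ge e^{-D},\qquad\|F_0[\,[2^l,\infty)\,]\|\le e^{-2^lD}\quad(l\ge1).\tag{4.9}$$
Set
$$\tau:=\eta/128,\qquad m:=\lceil C_2\Lambda\rceil,\qquad N:=\lceil2mr^b\rceil,\qquad\xi:=\frac{\eta\varepsilon^2}{8t_m}.$$
By (4.5), $t_*r\le t_m\le3t_*\kappa^2$. Thus $\log t_m$ and $\log(1/\xi)$ are $O(\Lambda)$, uniformly in $C_2$ and $B$. We can therefore fix $C_2$, independently of $B$, so that
$$\exp(-c_1m+C_1\log t_m)\le\xi^2.\tag{4.10}$$

A plain step of size $\tau$ is called a *damping step*, and one of size $2$ an *amplifying step*.

**Rule 4.3.** Stop as soon as $\|F(x)\|<\varepsilon^2$, regarding a long step as a single step.

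**Step 1.** Take $\lceil2C_1N/\tau^2\rceil$ damping steps.

**Step 2.** For $j=N,N-1,\dots,m$, carry out the following *stage $j$*.

(a) While $t_j\Omega(x)>\eta$, take a damping step.

(b) While $t_j\Omega(x)<\eta$, take an amplifying step. If that step would lead to $t_j\Omega>\eta$, take instead a plain step of a size in $(0,2)$ that leads to $t_j\Omega=\eta$.

(c) Take a long step of size $t_j$.

The shortened step in (b) exists by the intermediate value theorem.

**Lemma 4.4.** *If $B$ is a sufficiently large constant, then all steps of Rule 4.3 are well defined and admissible, and the rule reaches $\|F(x)\|<\varepsilon^2$ within $3D$ steps.*

*Proof.* Call an iterate with residual $g$ *regular* if $\|g\|\ge\varepsilon^2$ and
$$\|A^3g[\,[64,\infty)\,]\|\le\xi.\tag{4.11}$$
We follow the rule up to the first iterate that is not regular. Parts (i)–(iv) concern steps taken from regular iterates. Part (v) shows that (4.11) cannot be the condition that fails.

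*(i) Splitting the residual.* During stage $j$, write $g=g^1+g^2+g^3+g^4$ according to the frequency bands
$$\big(0,\ \eta/(2t_j)\big],\qquad\big(\eta/(2t_j),\ \tfrac12\big],\qquad\big(\tfrac12,\ 64\big),\qquad[64,\infty).$$
By (2.6), a damping step satisfies
$$|Q(i\omega)|^2\le\exp(-\tau^2\omega^2/2)\qquad(\omega\le64).\tag{4.12}$$
Hence Step 1 cancels the last term of (4.6). Plain steps of size at most $2$ increase no component with $\omega\le1/2$. So (4.2), (4.6) and (4.10) give $\|g^2\|\le\xi$ up to the long step of stage $j$.

At a regular iterate, $\xi\le\eta\|g\|/(8t_j)$. Therefore
$$\|A(g-g^3)\|^2\le\Big(\frac14+\frac2{64}\Big)\frac{\eta^2}{t_j^2}\|g\|^2.$$
Consequently,
$$t_j\Omega(x)\ge\eta\quad\Longrightarrow\quad\|Ag^3\|^2\ge\tfrac12\|Ag\|^2\quad\text{and}\quad\|g^3\|\ge\frac{\eta\|g\|}{128t_j}.\tag{4.13}$$

*(ii) Admissibility.* At a regular iterate, $\|Ag\|\le64\|g\|+\xi\le128\|g\|$. Hence $\tau\Omega\le\eta$, and damping steps are admissible. The steps in (b) are admissible because $2\Omega\le t_j\Omega<\eta$.

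At the start of (c), we have $t_j\|Ag\|=\eta\|g\|$. By (4.13) and (4.11),
$$\|A^2g\|\ge\tfrac12\|Ag^3\|\ge\tfrac14\|Ag\|,\qquad\|A^3g\|\le64^2\|Ag\|+\xi\le10^4\|Ag\|.$$
So the point is prepared for $t_j$, and Lemma 4.1 applies.

*(iii) The number of damping steps.* By (4.12), each damping step multiplies $\|g^3\|$ by at most $e^{-\tau^2/16}$. Stage $N$ starts with $\|g^3\|\le1$. By (4.13) and regularity, it contains $O(\Lambda)$ damping steps.

Let $j<N$, and let $\ell$ denote the component of the current residual in the first band of stage $j+1$. Just before the long step of that stage,
$$\|g^3\|\le2\|Ag\|\le\|g\|/4,\qquad\|g^2\|,\ \|g^4\|\le\|g\|/64.$$
Hence $\|g^3\|\le\|\ell\|$ at that moment. By (4.2) and (4.3), the ratio $\|g^3\|/\|\ell\|$ is $O(t_{j+1}^4)$ after the long step.

Each following damping step multiplies $\|\ell\|$ by at least $1-\tau^2/64\ge e^{-\tau^2/32}$. It therefore multiplies the ratio by at most $e^{-\tau^2/32}$. By (4.13), the ratio is at least $\eta/(128t_j)$ whenever (a) calls for another step. So stage $j$ contains $O(\log t_j)$ damping steps.

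Each stage also contains at most one shortened step and one long step. Let $P'$ be the number of steps taken so far that are not amplifying steps. By (4.5),
$$P'=O(N)=O(r^b\Lambda),\tag{4.14}$$
with constants independent of $B$.

*(iv) The number of amplifying steps.* Let $P$ be their number so far, and consider $\|g[\,[1,\infty)\,]\|$. An amplifying step multiplies this norm by at least $3$. Every other step multiplies it by at least $\sigma/2$, by (2.6) and (4.3). On the other hand, (2.4) implies $\|g\|\le\kappa\le e^\Lambda$. With (4.9), we obtain
$$3^P(\sigma/2)^{P'}e^{-D}\le e^\Lambda.$$
By (4.14), a sufficiently large $B$ gives $P'\le D$ and $P\le2D$.

*(v) The highest frequencies.* Let $\omega\ge64$. A plain step of size at most $2$ multiplies the component at $\omega$ by at most $\omega^3$. A long step of size $t_j$ multiplies it by at most $C(t_j\omega)^4$. By (4.5) and (4.14), the product of all factors so far is at most
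$$\omega^{3P+4P'}e^{O(N)}\le\omega^{7D}$$
if $B$ is large. We may also assume $D\ge1$ and $e^{-D}\le\xi$. Then (4.9) gives
$$\|A^3g^4\|\le\sum_{l\ge6}2^{(l+1)(7D+3)}e^{-2^lD}\le\Big(\sum_{l\ge6}2^{10(l+1)}e^{-2^l}\Big)^D\le e^{-D}\le\xi.$$
Thus (4.11) holds at $x_0$, and at every iterate all of whose predecessors are regular.

*(vi) Termination.* Since $\Omega\ge1/r$ and $t_m\ge t_*r$, we always have $t_m\Omega>\eta$. So the rule cannot pass part (a) of stage $m$. By (iv), at most $3D$ steps are taken from regular iterates. Hence an iterate that is not regular is reached within $3D$ steps. By (v), it satisfies $\|g\|<\varepsilon^2$. □

We arrive at the main result.

**Theorem 4.5.** *Let $\sigma\in(0,1)$ and $p=\pi/(2\arccos(\sigma/2))$. For $\kappa\ge2$ and $0<\varepsilon\le1/\kappa$,*
$$K_{\rm SG}(\kappa,\varepsilon)=\Theta\Big(\kappa^p\log\frac1\varepsilon\Big),\qquad K_{\rm MPRP}(\kappa,\varepsilon),\ K_{\rm TPRP}(\kappa,\varepsilon)=\Theta\Big(\kappa\log\frac1\varepsilon\Big),$$
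*with constants depending only on $\sigma$.*

*Proof.* The lower bounds are Theorem 3.3 and Lemma 3.4.

Each step of Rule 4.3 uses at most three iterations, including a null step for the CG methods. By Lemma 4.4, for some $k\le9D\le9B\kappa^b\Lambda$ we have $\|F_k\|<\varepsilon^2\|F_0\|$. Hence
$$\|x_k-x^*\|<\kappa\varepsilon^2\|x_0-x^*\|\le\varepsilon\|x_0-x^*\|.\tag{4.15}$$

It remains to remove the null steps. For the CG methods, $\eta<\sqrt{1-\sigma^2}$, so every test (2.1) in the run holds strictly. No residual vanishes, by part (iv) above and (4.4). The finitely many iterates and directions therefore depend continuously on the stepsizes. Replacing the zero stepsizes by sufficiently small positive ones preserves all the tests and (4.15). □

**Remark 4.6.** Apart from $\sigma$ and $\varepsilon$, Rule 4.3 needs two numbers in advance, $\mu$ and $r$. Its other decisions use only $g$, $Ag$, $A^2g$ and $A^3g$. Since $Av=F(x+v)-F(x)$, they cost a bounded number of extra function values per iteration.

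The bound for the CG methods also gives a local rate for nonlinear equations.

**Corollary 4.7.** *Let $F$ be continuous and monotone, and differentiable at a zero $x^*$. Suppose that $A:=F'(x^*)$ is skew-symmetric and nonsingular, with condition number at most $\kappa$, where $\kappa\ge2$. For either CG method and every $x_0\ne x^*$ close enough to $x^*$, there are admissible stepsizes for which*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le e^{-c_3/\kappa},$$
*where $c_3>0$ depends only on $\sigma$.*

*Proof.* Take $\varepsilon=1/\kappa$. For each unit vector $v$, the construction above gives a run for the linearized equation from $x^*+v$. It begins with a null step, has $O(\kappa\log\kappa)$ iterations, and satisfies (2.1) and (4.15) strictly.

As $h\downarrow0$, $F(x^*+hx)/h$ tends to $Ax$ uniformly on bounded sets. So the same stepsizes have the same properties for $F$, started at $x^*+hv'$, when $v'$ is near $v$ and $h$ is small. By compactness of the unit sphere, such a run exists from every point of a punctured ball about $x^*$. The first null step makes the run independent of the incoming direction. Replace its null steps by small positive ones, and repeat from its last point. Each run divides the error by more than $\kappa$, and (2.4) controls the intermediate iterates. □

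## 5 Conclusions

We have found the best iteration counts that initial stepsizes can give the three methods of [5, 10] on nonsingular skew-symmetric linear equations. For the SG method, the line search limits the exponent of the condition number to $\pi/(2\arccos(\sigma/2))$, and this limit is attained. The MPRP and TPRP methods attain the exponent $1$ with the same line search and with their directions unchanged.

The lower bounds apply to every problem class that contains these equations, including the class studied in [10]. The upper bounds use skew symmetry, and we do not know whether they extend to all nonsingular monotone matrices. They also assume exact arithmetic and use stepsizes of very different lengths. We have not tested Rule 4.3 numerically, and it remains open whether a numerically stable rule can attain the same orders.
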